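# A sharp threshold for consolidating orders in the joint replenishment problem with minimum order quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider cyclic policies for the joint replenishment problem (JRP) with $M$ items, minimum order quantities and no charge for empty replenishments. The times covered by the minimum lots are independent random variables with bounded densities on a fixed positive interval. Let each lot exceed its minimum by at most a fraction $\varepsilon$, and put $L=\log\log M$. Suppose that $M\to\infty$ with $\log\frac1{M\varepsilon}=L^2/2+z\sqrt{L^3/3}$. We prove that the least possible number of shipments, as a fraction of the number needed for separate ordering, tends in probability to the normal probability $\Phi(z)$. A polynomial algorithm attains this limit. For every $\varepsilon\le1/M$ we determine the fraction up to a power of $L$. When holding cost rates are comparable, the same normal law governs the avoidable part of the optimal cost, both in this model and in the standard JRP.

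*Keywords:* Inventory; Joint replenishment; Minimum order quantities; Correction factor; Sets of multiples

## 1. Introduction

A minimum order quantity (MOQ) fixes the shortest cycle with which an item can be ordered. A buyer who wants fewer shipments must enlarge some lots, so that orders of different items fall on the same dates. In the JRP this is done by ordering item $j$ every $k_jT$ time units, with $k_j$ an integer. Dagpunar [4] observed that only the fraction $\Delta(\mathbf k)$ of basic cycles that contain an order should be charged. We ask how much the lots must be enlarged before an appreciable share of the shipments can be saved, and how large that share is.

Porras and Dekker [14] formulated the JRP with MOQ. They bounded $\Delta(\mathbf k)$ by two terms of inclusion-exclusion and studied the rule that rounds every cycle up to a multiple of $T$. For minimum cycles with irrational ratios, they showed that the cost of this rule tends to that of separate ordering as $T\to0$. They later treated the standard JRP with correction factor [15]. In discrete time that problem is strongly NP-hard [3], and it is as hard as factoring for two items [17]. For the standard JRP, Roundy [16] and Segev [18] gave policies with nearly optimal total cost. Such guarantees say little about coordination when most of the cost is unavoidable. In the case study of [14], holding the minimum lots accounts for 13 000 of the 17 297 euros per year.

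Let $R(\varepsilon)$ be the least fraction of shipments that must remain under a cyclic policy if each lot may grow by a fraction $\varepsilon$. Suppose that the minimum cycles are independent, with bounded densities on a fixed positive interval. Rounding to a common cycle gives $R(\varepsilon)\to0$ when $M\varepsilon\to\infty$. A direct use of the inequality in [14] gives $R(\varepsilon)\to1$ when $M^2\varepsilon\to0$. Our main result locates the transition and gives its shape. With $L=\log\log M$,

$$\varepsilon=\frac1M\exp\Big(-\frac{L^2}{2}-z\sqrt{\frac{L^3}{3}}\Big)\quad\Longrightarrow\quad R(\varepsilon)\to\Phi(z)\ \text{ in probability}.\tag{1}$$

Thus almost all shipments can be saved with a tolerance that is smaller than $1/M$ by more than any power of $\log M$. For comparable holding cost rates we deduce exactly when separate ordering has asymptotically optimal avoidable cost. We also show that the rounding rule can exceed the optimal avoidable cost by an unbounded factor.

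The closest earlier results belong to number theory. Ford [8] determined the order of $\Delta(\mathbf k)$ when the $k_j$ are all the integers in $(M,2M]$; the saving is about $(\log M)^{0.086}$. The work of Gilboa and Pinchasi [9] limits the saving for $M$ distinct comparable cycles to $M^{o(1)}$. Neither treats cycles that are optimised within given tolerances.

Several of our tools have precedents. Restricting the multipliers before applying inclusion-exclusion goes back to Erdős [5]; see also Koukoulopoulos, Lamzouri and Lichtman [12]. Measuring numbers against a common centre is an idea of Koukoulopoulos and Maynard [13] and Green and Walker [10]. We obtain our centres by the ball growing of Awerbuch [1]. Integers with prescribed numbers of factors in blocks of primes appear in [8] and in Bondarenko and Seip [2]. The normal law arises as in the theorem of Erdős and Kac [6].

Section 2 describes the model. Section 3 gives the algorithm, then a lower bound that matches it, and then the consequences for the cost. Section 4 concludes.

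## 2. The model

Item $j=1,\dots,M$ has demand rate $D_j$, unit holding cost $h_j$ and minimum lot $MOQ_j$. Each non-empty shipment costs $A$. We write

- $a_j=MOQ_j/D_j$ for the minimum cycle of item $j$,
- $H_j=h_jD_j/2$ for its holding cost rate,
- $t_j=k_jT$ for its chosen cycle,
- $F=\sum_j1/a_j$ for the shipment rate under separate ordering.

*JRP with MOQ and correction factor*

$$\min\ TC^{(c)}(T,\mathbf k)=\frac{A\Delta(\mathbf k)}{T}+\sum_jH_jt_j\qquad\text{s.t. } t_j\ge a_j,\quad T>0,\quad k_j\in\mathbb N .$$

Here $\Delta(\mathbf k)$ is the density of the integers divisible by some $k_j$. We study the optimal *avoidable cost* and the optimal fraction of shipments,

$$E(A)=\inf TC^{(c)}-\sum_jH_ja_j,\qquad R(\varepsilon)=\inf\Big\{\frac{\Delta(\mathbf k)}{TF}:\ a_j\le t_j\le(1+\varepsilon)a_j\ \ \forall j\Big\}.$$

Rational cycles always have a common $T$. Hence $R(\varepsilon)\le1$ and $E(A)\le AF$.

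The *standard JRP* with correction factor has no MOQ, and item $j$ costs $K_j/t_j+H_jt_j$. For it we put $a_j=\sqrt{K_j/H_j}$, and we define $E(A)$ by subtracting the separate minima $2H_ja_j$ from the optimal cost.

Fix $\kappa\ge2$. We use two assumptions.

**(A1)** $1\le a_j\le\kappa$ and $1/\kappa\le H_j\le\kappa$ for all $j$.

**(A2)** The $a_j$ are independent, and each has a probability density bounded by $\kappa$.

Throughout, $M$ is large and

$$\ell=\log M,\qquad L=\log\ell,\qquad B=\log\frac1{M\varepsilon},\qquad w(p)=\max\{0,L-\log\log p\}.$$

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\kappa$ unless stated otherwise. "Whp" means with probability tending to one.

The *rate* of a set of positive numbers is its limiting number of elements per unit length. We only need this for finite unions of arithmetic progressions, where it exists. For sets of integers we denote it by $d(\cdot)$. For finite $S$ let $\rho(S)$ be the rate of $\bigcup_{s\in S}s\mathbb N$, so that $\Delta(\mathbf k)/T=\rho(\{t_1,\dots,t_M\})$.

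Let $v_p(n)$ be the exponent of the prime $p$ in $n$. Under $d$, any finitely many $v_p$ are independent, with $d(v_p\ge r)=p^{-r}$. We use the following classical facts [7, 19].

- Mertens' estimates give $\sum_{p\le x}1/p=\log\log x+\text{const}+O(1/\log x)$, $\ \sum_{p\le x}(\log p)/p=O(\log x)$ and $\prod_{p\le x}(1-1/p)\ge c/\log x$. By partial summation, if $\varphi$ has supremum norm and total variation at most $V$ on $[0,w(y)]$, then
$$\sum_{y<p\le M}\frac{\varphi(w(p))}{p}=\int_0^{w(y)}\varphi(u)\,du+O\Big(\frac V{\log y}\Big).\tag{2}$$
- The upper bound sieve gives
$$\#\{n\le x:\ n\text{ has no prime factor}\le y\}\le1+Cx/\log y.\tag{3}$$
- (Chernoff.) A sum of independent indicators with mean $\mu$ exceeds $x\ge6\mu$ with probability at most $2^{-x}$.
- (Berry–Esseen.) Take a sum of independent variables with total variance $\sigma^2$ and total third absolute central moment $m_3$. Its standardised distribution function is within $C_0m_3/\sigma^3$ of $\Phi$, where $C_0\ge1$ is absolute.

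Outside the window (1) the answer involves the functions

$$I(b)=\sup_{\lambda\ge0}\Big\{\int_0^1(1-e^{-\lambda u})\,du-\lambda b\Big\},\qquad \Psi(x)=L\,I\Big(\frac x{L^2}\Big)=\sup_{\theta\ge0}\Big\{\int_0^L(1-e^{-\theta u})\,du-\theta x\Big\}.\tag{4}$$

The function $I$ is convex. It decreases continuously from $I(0)=1$ to $I(1/2)=0$ and vanishes thereafter.

## 3. Solution method and bounds

### 3.1 Motivation for the algorithm

Suppose that many cycles have the form $\tau m$ with integers $m\le M$. An order at time $\tau mn$ can be shared when a prime factor $p$ of $n$ can be exchanged for a similar factor of $m$. The integer $m$ has room for $\log M/\log p=e^{w(p)}$ such factors. This suggests about $\exp\sum_{p\mid n}w(p)$ possible partners, of which a fraction of order $M\varepsilon$ is within the tolerance of an item. The sum in the exponent has mean about $L^2/2$ and variance about $L^3/3$, which leads to (1).

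We now construct suitable integers $m$. Put $i_0=\lceil\log(3L^2)\rceil$ and $i_1=\lfloor L-\log L\rfloor-1$. For $i_0\le i\le i_1$ let

$$P_i=\{p:\ i\le w(p)<i+1\},\qquad r_i=\lfloor e^i/L\rfloor .$$

All these primes exceed $\ell$, so $\sum_{p\in P_i}1/p=1+O(1/L)$. Let $\Omega_i(n)$ count the prime factors of $n$ in $P_i$ with multiplicity, and put

$$Z_0(n)=\sum_i(i-i_0)\,\Omega_i(n).$$

Let $\mathcal N$ consist of the integers $m$ with $\Omega_i(m)=r_i$ for all $i$ and no other prime factors. They satisfy $\log m\le\sum_ir_i\ell e^{-i}\le\ell$, so $\mathcal N\subset[1,M]$.

**Lemma 1.** *For $x\ge0$, the set $\mathcal R=\{mn:\ m\in\mathcal N,\ Z_0(n)>x\}$ satisfies*

$$d(\mathcal R)\le\frac{CL^3e^{-x}}{\ell}\sum_{m\in\mathcal N}\frac1m .$$

*Proof.* Let $f_i(r)$ be the sum of $1/m$ over the integers $m$ that are products of exactly $r$ primes from $P_i$. Summing over these $m$ gives

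$$(r+1)f_i(r+1)=\sum_m\sum_{p\in P_i}\frac{v_p(m)+1}{pm}\le\Big(2+\frac r\ell\Big)f_i(r).$$

For $r\ge r_i$ we therefore have $f_i(r+1)/f_i(r)\le3Le^{-i}\le e^{-(i-i_0)}/L$.

Let $\Pi$ be the product of $1-1/p$ over all the blocks. Then $\Pi\le Ce^{-(i_1-i_0)}\le CL^3/\ell$. An element of $\mathcal R$ has $r_i+j_i$ factors in $P_i$, where $j_i\ge0$ and $\sum_i(i-i_0)j_i>x$. Hence

$$d(\mathcal R)\le\Pi\,e^{-x}\prod_i\sum_{j\ge0}e^{(i-i_0)j}f_i(r_i+j)\le\Pi\,e^{-x}\Big(1-\frac1L\Big)^{-L}\prod_if_i(r_i).$$

The last product equals $\sum_{m\in\mathcal N}1/m$. □

### 3.2 Covering algorithm

The input consists of $a_1,\dots,a_M$ and $\varepsilon\le1/M$.

*Step 0.* Compute $\mathcal N$ by factoring the integers up to $M$. Among the sets $\mathcal N\cap[X,2X)$ with $X=1,2,4,\dots$, let $\mathcal N'$ have the largest sum of reciprocals. Declare all items open.

*Step 1.* Say that $\tau$ *serves* item $j$ if $a_j<\tau m<(1+\varepsilon)a_j$ for some $m\in\mathcal N'$. Find a rational $\tau$ that serves as many open items as possible. Give these items the corresponding cycles $t_j=\tau m$ and close them.

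*Step 2.* If more than $M/\ell$ items are open, return to Step 1.

*Step 3.* Give each open item a rational cycle in $(a_j,(1+\varepsilon)a_j)$. Let $1/T$ be a common denominator of all the cycles, and set $k_j=t_j/T$.

Step 1 amounts to sorting the endpoints of at most $M^2$ open intervals, and it is executed at most $M$ times. The number of operations is therefore polynomial in $M$.

**Proposition 1.** *Under (A1), for $0<\varepsilon\le1/M$, the policy found by the algorithm satisfies*

$$\frac{\Delta(\mathbf k)}{TF}\le d(Z_0\le B+L)+\frac{CL^4}{\ell}.$$

*Proof.* Put $N=|\mathcal N'|$. Any $\tau$ that serves an item lies in $(1/(2X),2\kappa/X)$. Draw $\tau$ from this interval with $\log\tau$ uniform.

The $N$ intervals of values of $\tau$ that serve a given item are disjoint, since distinct elements of $\mathcal N'$ differ by a factor of at least $1+1/M$. So each item is served with probability $N\log(1+\varepsilon)/\log(4\kappa)\ge c\varepsilon N$. Each execution of Step 1 thus closes at least this fraction of the open items. As $\varepsilon N\le1$, there are at most $CL/(\varepsilon N)$ executions.

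Apply Lemma 1 with $x=B+L$, so that $e^{-x}=M\varepsilon/\ell$. The choice of $X$ gives $\sum_{m\in\mathcal N}1/m\le2\ell N/X$. For each chosen $\tau$, the rate of $\tau\mathcal R$ is therefore at most $2X\,d(\mathcal R)\le CL^3NM\varepsilon/\ell$. Together these sets have rate at most $CL^4M/\ell$.

Any other order of a closed item occurs at a time $t_jn$ with $Z_0(n)\le x$. These orders have rate at most $F\,d(Z_0\le x)$. The items of Step 3 add at most $M/\ell$. Finally, $F\ge M/\kappa$. □

### 3.3 A lower bound on the number of shipments

We must now exclude every better pattern of coincidences. We do so by applying inclusion-exclusion to a selected part of each item's orders.

For $y\ge\ell^8$, let $n_y$ be the largest divisor of $n$ composed of primes up to $y$. For $Y\ge1$ and $G\ge0$ define

$$Z(n)=\sum_{p>y}v_p(n)w(p),\qquad\mathcal G=\mathcal G(y,Y,G)=\{n:\ n_y\le Y,\ Z(n)\le G\}.$$

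This set is periodic and contains all divisors of its members. In particular,

$$d(\{n\in\mathcal G:\ \alpha\mid n\})\le d(\mathcal G)/\alpha\qquad\text{for every }\alpha\in\mathbb N.\tag{5}$$

**Lemma 2.** *Let $S\subset[1/2,2\kappa]$ have at most $M$ elements. Suppose that, for some $\delta>0$ and $q\ge1$:*

*(a) $\#\{n\in\mathcal G:\ un\in S\}\le\delta/u+\ell^2$ for every real $u\ge M^{-3}$;*

*(b) whenever distinct $s,s'\in S$ satisfy $s'/s=\alpha/\beta$ with coprime $\alpha,\beta\in\mathcal G$, we have $\alpha>q$.*

*Then*

$$\rho(S)\ge(1-C\xi)\,d(\mathcal G)\sum_{s\in S}\frac1s,\qquad\text{where }\ \xi=\frac1\ell+Y^2\delta e^G+Y^2\ell q^{-1/4}.$$

*Proof.* **Clusters.** The height of a fraction in lowest terms is $\operatorname{ht}(U/V)=UV$. Irrational numbers have infinite height.

Start with $S_1=S$. Given $S_i\ne\emptyset$, choose any centre $c_i\in S_i$, and let $N_\nu$ count the $s\in S_i$ with $\operatorname{ht}(s/c_i)\le2^{16\nu}$. Choose an integer $\nu\ge0$ that maximises $2^{-\nu}N_\nu$. Put

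$$Q_i=2^{16\nu},\qquad\Gamma_i=\{s\in S_i:\ \operatorname{ht}(s/c_i)\le Q_i\},\qquad S_{i+1}=S_i\setminus\Gamma_i .$$

The sets $\Gamma_i$ partition $S$. Since $N_0=1$, we have $2^\nu\le M$ and so $Q_i\le M^{16}$. Maximality also gives $N_{\nu+r}\le2^r|\Gamma_i|$. Hence the weights $\omega_i(s')=\min\{1,(Q_i/\operatorname{ht}(s'/c_i))^{1/8}\}$ satisfy

$$\sum_{s'\in S_i}\omega_i(s')\le|\Gamma_i|\Big(1+\sum_{r\ge1}2^r4^{-(r-1)}\Big)=5|\Gamma_i|.\tag{6}$$

**Selected orders.** For $s\in\Gamma_i$ write $s/c_i=U_s/V_s$ in lowest terms. Let $\mathcal G_s$ consist of the $n\in\mathcal G$ that share no prime factor greater than $y$ with $V_s$. As $V_s$ has $O(\ell)$ prime factors, (5) gives $d(\mathcal G_s)\ge(1-C\ell/y)\,d(\mathcal G)$.

List $S$ cluster by cluster. Call $(s,s')$ *linked* if $s$ precedes $s'$ and $s\mathcal G_s$ meets $s'\mathcal G_{s'}$. For a linked pair write $s'/s=\alpha/\beta$ in lowest terms. An equality $sn=s'n'$ forces $\alpha\mid n$ and $\beta\mid n'$. Hence $\alpha\in\mathcal G_s$ and $\beta\in\mathcal G$, and (b) gives $\alpha>q$. By (5), the intersection has rate at most $2d(\mathcal G)/\alpha$.

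By two terms of inclusion-exclusion for the sets $s\mathcal G_s$, it now suffices to prove

$$\sum_{\text{linked pairs}}\frac1\alpha\le C\xi|S|.\tag{7}$$

Pairs with $\alpha>M^2$ contribute at most $|S|/M$, and we discard them.

**Structure of a linked pair.** Fix $i$ and $s'\in S_i$. Consider the remaining linked pairs $(s,s')$ with $s\in\Gamma_i$, assuming there is at least one. Write $s'/c_i=U/V$ in lowest terms. Since $\beta\le4\kappa\alpha$,

$$\frac UV=\frac{U_s\,\alpha}{V_s\,\beta},\qquad UV\le Q_i\alpha\beta\le M^{21}.$$

No prime factor of $\alpha$ greater than $y$ divides $V_s\beta$. Therefore $\alpha/\alpha_y$ divides $U$.

Put $\beta_2=\gcd(\beta,V)$ and $\beta_1=\beta/\beta_2$. Both belong to $\mathcal G$. In the expression $U_s/V_s=U\beta_1/\big((V/\beta_2)\alpha\big)$, the denominator on the right is coprime to $\beta_1$. Thus $\beta_1\mid U_s$, and

$$UV\le\frac{U_s}{\beta_1}\,\alpha\,V_s\,\beta_2=U_sV_s\,\frac\alpha\beta\,\beta_2^2\le4\kappa Q_i\beta_2^2 .$$

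It follows that $\beta_2^{-1/4}\le C\omega_i(s')$.

**Counting.** Fix $\alpha$ and $\beta_2$ as well. Then $s=u\beta_1$ with $u=s'\beta_2/\alpha\ge M^{-3}$. By (a), the number of possible $s$ is at most

$$\min\{\delta/u+\ell^2,\ 2\kappa/u\}\le\delta/u+\ell\sqrt{2\kappa/u}.$$

Their contribution to (7) is at most

$$C\Big(\frac\delta{\beta_2}+\frac{\ell}{\sqrt{\alpha\beta_2}}\Big)\le C\,\omega_i(s')\,\beta_2^{-1/4}\big(\delta+\ell q^{-1/4}\alpha^{-1/4}\big).\tag{8}$$

We have $\alpha_y\le Y$, $\ Z(\alpha)\le G$ and $e^{-w(p)}\le(\log p)/\ell$. So the number of possible $\alpha$ is at most

$$Y\sum_{n\mid U,\ n_y=1}e^{G-Z(n)}\le Ye^G\prod_{p\mid U}\Big(1+\frac{\log p}\ell\Big)^{v_p(U)}\le Ye^GU^{1/\ell}\le e^{21}Ye^G .$$

Moreover, $\alpha/\alpha_y$ divides $U$, and $\beta_2\in\mathcal G$ divides $V$. Hence each of the sums $\sum\alpha^{-1/4}$ and $\sum\beta_2^{-1/4}$ is at most

$$Y\prod_{p\mid UV,\ p>y}(1-p^{-1/4})^{-1}\le CY,$$

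since the product has $O(\ell)$ factors and $p^{1/4}>\ell^2$.

Summing (8) over $\alpha$ and $\beta_2$ therefore gives at most $C\xi\,\omega_i(s')$. Summing over $s'$ by (6), and then over $i$, proves (7). □

### 3.4 Bounds for random data

The next lemma supplies (a) and (b) for all choices of cycles at once. We use the two-sided windows $W_j=[(1-\varepsilon)a_j,(1+\varepsilon)a_j]$. An ordered pair $(i,j)$ of distinct items has *type* $\alpha\in\mathbb N$ if $t'/t=\alpha/\beta$ for some $t\in W_i$, $t'\in W_j$ and $\beta\in\mathbb N$.

**Lemma 3.** *Assume (A1), (A2) and $M^{-3}\le\varepsilon\le1/2$.*

*(i) Let $\mathcal G\subset\mathbb N$ be any non-random set. With probability $1-O(1/M)$, for every $u\ge M^{-3}$,*

$$\#\{j:\ W_j\cap u\mathcal G\ne\emptyset\}\le C\big(M\varepsilon\,|\mathcal G\cap[1,4\kappa/u]|+\ell\big).$$

*(ii) The expected number of pairs of type $\alpha$ is at most $CM^2\varepsilon\alpha$.*

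*Proof.* (i) We may assume $u\le2\kappa$. Round $u$ down to a number $u'=M^{-3}(1+\varepsilon)^\nu$ with $\nu\ge0$ an integer. There are $O(M^3\ell)$ such numbers.

If $un\in W_j$, then $|u'n-a_j|\le2\kappa\varepsilon$ and $n\le2\kappa/u'\le4\kappa/u$. For fixed $u'$, consider the event that some $n\in\mathcal G\cap[1,2\kappa/u']$ satisfies the first inequality. These events are independent over $j$, and each has probability at most $4\kappa^2\varepsilon|\mathcal G\cap[1,2\kappa/u']|$. Their number exceeds six times its mean plus $8\ell$ with probability at most $2^{-8\ell}\le M^{-5}$. Take a union bound over $u'$.

(ii) The ratio $\alpha/\beta$ lies in $[1/(4\kappa),4\kappa]$, so there are $O(\alpha)$ possible $\beta$. Each requires $|a_j-a_i\alpha/\beta|\le C\varepsilon$, which has probability $O(\varepsilon)$. □

### 3.5 Density estimates

**Lemma 4.** *Let $z$ be fixed, $x=L^2/2+(z+o(1))\sqrt{L^3/3}$ and $y=\ell^8$. Then $d(Z_0\le x)$ and $d(Z\le x)$ both tend to $\Phi(z)$.*

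*Proof.* The mean and variance of $v_p$ are $1/p+O(p^{-2})$, and its third absolute central moment is $O(1/p)$. Both $i_1-i_0$ and $w(y)$ equal $L-O(\log L)$. By the block estimates and (2), each of $Z_0$ and $Z$ has mean $L^2/2+O(L\log L)$, variance $(1+o(1))L^3/3$ and $m_3=O(L^4)$. Apply the Berry–Esseen inequality. □

**Lemma 5.** *(i) For all $x\ge0$ we have $d(Z_0\le x)\le L^Ce^{-\Psi(x)}$.*

*(ii) For $L\le x\le L^2/2$ there is $y\in[\ell^8,M]$ such that $G=x-w(y)-\log L$ is non-negative and $d(\mathcal G(y,1,G))\ge L^{-C}e^{-\Psi(x)}$.*

*Proof.* (i) For $\theta\ge0$, Markov's inequality applied to $e^{-\theta Z_0}$ gives

$$d(Z_0\le x)\le e^{\theta x}\prod_i\prod_{p\in P_i}\Big(1-\frac{1-e^{-\theta(i-i_0)}}p\Big)\le\exp\Big(\theta x-\int_0^L(1-e^{-\theta u})\,du+O(\log L)\Big).$$

The error is uniform in $\theta$, because the integrand is increasing and lies in $[0,1]$. Now optimise over $\theta$.

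(ii) The supremum in (4) is attained at the $\theta\ge0$ for which $\int_0^Lue^{-\theta u}du=x$. It satisfies $\theta\le x^{-1/2}\le L^{-1/2}$. With the convention $1/0=\infty$, put

$$\Lambda=\min\{L-\log(8L),\ (\log L)/\theta\},$$

and define $y$ by $w(y)=\Lambda$. Then $\ell^8\le y\le M$ and $G\ge0$. We also have

$$\int_\Lambda^L(1+\theta u)e^{-\theta u}\,du=O(\log L).\tag{9}$$

Indeed, the integrand is decreasing and at most one. Either the interval has length $\log(8L)$, or the integrand is at most $(1+\log L)/L$ on it.

Form a random set $P$ of primes in $(y,M]$ by including each $p$ independently with odds $e^{-\theta w(p)}/p$. Put $\tilde Z=\sum_{p\in P}w(p)$. The integers whose part composed of primes up to $M$ is exactly $\prod_{p\in P}p$ have density $\prod_{p\le M}(1-1/p)\prod_{p\in P}p^{-1}$. They belong to $\mathcal G$ if $\tilde Z\le G$. Summing over $P$, and using (2) and (9), we obtain

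$$\begin{aligned}d(\mathcal G)&\ge\frac c\ell\prod_{y<p\le M}\Big(1+\frac{e^{-\theta w(p)}}p\Big)\ \mathbb E\big[e^{\theta\tilde Z}\mathbf 1_{\tilde Z\le G}\big]\\&\ge L^{-C}e^{-\Psi(x)}\ \mathbb E\big[e^{\theta(\tilde Z-x)}\mathbf 1_{\tilde Z\le G}\big].\end{aligned}\tag{10}$$

By (2), the mean and variance of $\tilde Z$ are

$$\mu=\int_0^\Lambda ue^{-\theta u}du+O(1),\qquad\sigma^2=\int_0^\Lambda u^2e^{-\theta u}du+O(\Lambda).$$

Thus $\mu\le x+O(1)$, and (9) gives $\theta(x-\mu)\le C\log L$.

Put $v=\min\{\Lambda,1/\theta\}$. Then $v\ge\sqrt L$, $\ \Lambda\le v\log L$ and $cv^3\le\sigma^2\le CL^3$. Consequently $\Lambda/\sigma\to0$ uniformly in $x$, and $\Lambda/\sigma\ge c/L$.

The summands of $\tilde Z$ lie in $[0,\Lambda]$, so the Berry–Esseen error is at most $C_0\Lambda/\sigma$. The normal density exceeds $1/3$ near zero. Hence

$$\mathbb P\big(\mu-20C_0\Lambda<\tilde Z\le\mu-10C_0\Lambda\big)\ge\Big(\frac{10}3-2\Big)\frac{C_0\Lambda}\sigma\ge\frac cL .$$

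On this event $\tilde Z\le G$, because $\Lambda\ge\sqrt L$. Also $\theta(\tilde Z-x)\ge-C\log L$, because $\theta\Lambda\le\log L$. The last expectation in (10) is therefore at least $L^{-C}$. □

### 3.6 The optimal number of shipments

For the application to costs, we allow a few items to leave their windows.

**Proposition 2.** *Assume (A1) and (A2), and let $\varepsilon=\varepsilon(M)$ be given. Whp the following bounds hold simultaneously for all positive real $t_1,\dots,t_M$ with $t_j\in W_j$ for all but at most $M/L$ items.*

*(i) If $B=L^2/2+(z+o(1))\sqrt{L^3/3}$ with $z$ fixed, then $\rho(\{t_1,\dots,t_M\})\ge(\Phi(z)-o(1))F$.*

*(ii) If $0\le B\le L^2/2-L$, then $\rho(\{t_1,\dots,t_M\})\ge L^{-C}e^{-\Psi(B+L)}F$.*

*Proof.* Deleting items cannot increase $\rho$, so we delete those outside their windows. By (3), the set $\mathcal G(y,Y,G)$ has at most $Y(1+Cx/\log y)$ elements up to $x$. Suppose that $Ye^{-B}\le1$, as will be the case below. Then Lemma 3(i) shows that whp condition (a) holds for every choice of the remaining cycles, with

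$$\delta=CYe^{-B}/\log y .$$

(i) Take

$$y=\ell^8,\qquad Y=e^{L\log L},\qquad q=Y^{12},\qquad G=B-4L\log L .$$

By Lemma 3(ii), the expected number of pairs having some type $\alpha\le q$ is at most $CMe^{-B}q^2\le M/\ell$. Whp there are at most $M/L$ such pairs, and we delete their items too. The remaining cycles are distinct and satisfy (b). Their reciprocals sum to $(1-o(1))F$.

Our parameters give $\xi\le1/\ell+C/Y+\ell/Y=o(1)$. The mean of $\log n_y$ is $O(\log y)$, so Markov's inequality gives $d(n_y>Y)=O(1/\log L)$. Since $L\log L=o(L^{3/2})$, Lemma 4 yields $d(\mathcal G)\to\Phi(z)$. Apply Lemma 2.

(ii) Take $y$ and $G$ from Lemma 5(ii) with $x=B+L$, and put $Y=1$ and $q=y$. As $\log y=e^{L-w(y)}$, we have $\delta e^G=C/L$. Hence $\xi=o(1)$.

Condition (b) holds automatically. If $\alpha\le y$ belongs to $\mathcal G$, then $\alpha=1$. Then $\beta\le4\kappa<y$ forces $\beta=1$, so $s=s'$.

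Whp there are at most $LM$ pairs of type 1, and hence at most $LM$ ordered pairs of distinct items with equal cycles. By the Cauchy–Schwarz inequality, at least $cM/L$ distinct cycles remain. Apply Lemmas 2 and 5(ii). □

**Theorem 1.** *Assume (A1) and (A2). Let $z$ be fixed and*

$$\log\frac1{M\varepsilon}=\frac{L^2}2+(z+o(1))\sqrt{\frac{L^3}3}.$$

*Then $R(\varepsilon)\to\Phi(z)$ in probability. The covering algorithm achieves $\Delta(\mathbf k)/T\le(\Phi(z)+o(1))F$ on every instance that satisfies (A1).*

*Proof.* The upper bound follows from Proposition 1 and Lemma 4. The lower bound is Proposition 2(i). □

**Theorem 2.** *Assume (A1) and (A2), and let $0<\varepsilon=\varepsilon(M)\le1/M$. Whp*

$$L^{-C}e^{-\Psi(B+L)}\le R(\varepsilon)\le L^Ce^{-\Psi(B+L)}.$$

*The covering algorithm achieves the upper bound under (A1) alone.*

*Proof.* The upper bound follows from Proposition 1, Lemma 5(i) and $\Psi\le L$. For $B\le L^2/2-L$ the lower bound is Proposition 2(ii). For larger $B$ we have $\Psi(B+L)=0$, and it suffices to note that $R$ is non-decreasing in $B$. □

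At the endpoint $B=0$ the lower bound needs no randomness if the cycles are distinct. This gives an extremal counterpart of Ford's theorem.

**Corollary 1.** *The infimum of $\rho(S)$ over all sets $S$ of $M$ numbers in $[1,2]$ is*

$$\frac{M\exp\big(2\sqrt{\log\log M}\big)}{\log M}\,(\log\log M)^{O(1)}.$$

*Proof.* For the lower bound, use the parameters from the proof of Proposition 2(ii) with $B=0$. Condition (a) now follows directly from (3), and (b) is again automatic. So $\rho(S)\ge ML^{-C}e^{-\Psi(L)}$. Since $(1-e^{-\lambda})/\lambda\ge1/(1+\lambda)$,

$$\Psi(L)\le\sup_{\lambda\ge0}\Big\{L-\frac L{1+\lambda}-\lambda\Big\}=L-2\sqrt L+1 .$$

For the upper bound, run the algorithm with $a_j=1+(j-1)/M$ and $\varepsilon=1/(2M)$. Its cycles are distinct and lie in $[1,2]$. Apply Proposition 1 and Lemma 5(i). Taking $\theta=L^{-1/2}$ in (4) gives $\Psi(L+\log2)\ge L-2\sqrt L-1$. □

**Remark 1.** Different starting dates do not help. By a theorem of Rogers [11, Ch. V], a union of one residue class for each of the moduli $k_1,\dots,k_M$ has least density when all the classes are zero. Items whose starting dates differ modulo $T$ never meet. The lower bounds therefore also hold for staggered $(k_j,T)$ policies.

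### 3.7 The optimal cost

Put $\gamma=1$ for the JRP with MOQ and $\gamma=2$ for the standard JRP. Let $B_A=\log\big(1/(MA^{1/\gamma})\big)$.

**Theorem 3.** *Assume (A1) and (A2). The following hold in both models.*

*(i) If $(B_A-L^2/2)/\sqrt{L^3/3}\to z\in[-\infty,\infty]$, then $E(A)/(AF)\to\Phi(z)$ in probability.*

*(ii) If $B_A=bL^2$ with $b\in(0,1/2)$ fixed, then whp*

$$E(A)=AF\,(\log M)^{-I(b)}L^{O(1)},$$

*where the implied constant may depend on $b$.*

*Proof.* The avoidable cost of a policy is $A\Delta(\mathbf k)/T+\sum_j\pi_j(t_j)$. With MOQ, $\pi_j(t)=H_j(t-a_j)$ for $t\ge a_j$. In the standard model, $\pi_j(t)=H_j(t-a_j)^2/t$. For $\varepsilon\le1/2$ and feasible $t$, we have $\pi_j(t)\le C\varepsilon^\gamma$ inside $W_j$ and $\pi_j(t)\ge c\varepsilon^\gamma$ outside it.

First consider (ii), and (i) with finite $z$. For the upper bounds, run the algorithm with $\varepsilon=A^{1/\gamma}/\ell$. Then $\sum_j\pi_j(t_j)\le CAF/\ell$, and Theorems 1 and 2 bound the shipment cost.

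For the lower bounds we need only consider policies with avoidable cost at most $AF$. With $\varepsilon=A^{1/\gamma}\ell$, such a policy has at most $CM/\ell\le M/L$ cycles outside their windows. Proposition 2 therefore applies.

These two choices give $B=B_A\pm L$. The shift does not change $z$. In (ii) we have $\Psi(B+L)=LI(b)+O(1)$, since the convex function $I$ is Lipschitz near $b$. The upper and lower bounds thus match.

Finally, $E(A)/(AF)$ lies in $[0,1]$ and is non-increasing in $A$. This extends (i) to $z=\pm\infty$. □

**Remark 2.** Under (A2) the ratios $a_i/a_j$ are almost surely irrational. The limit found in [14] for $T\to0$ then corresponds to the avoidable cost $AF$. By Theorem 3(i), the ratio $E(A)/(AF)$ tends to one in probability if and only if $(B_A-L^2/2)/L^{3/2}\to+\infty$.

### 3.8 Rounding up to a common basic cycle

The algorithm of [14] searches over $T$ with $k_j=\lceil a_j/T\rceil$. This family of policies misses the transition.

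**Proposition 3.** *Consider the JRP with MOQ under (A1) and (A2), with $A\le1/(M\ell^{10})$. Whp, for every $T>0$, the policy $k_j=\lceil a_j/T\rceil$ has avoidable cost at least $(1-o(1))AF$.*

*Proof.* Suppose first that $T\ge1/(M\ell^8)$. Apply Lemma 3(i) with $\mathcal G=\mathbb N$, $u=T$ and $\varepsilon=1/(M\ell^9)$. Only $o(M)$ windows contain a multiple of $T$. The extra holding cost is therefore at least $cM\varepsilon>AF$.

For smaller $T$, let $\varepsilon$ be the least number $2^\nu M^{-3}\ge T$ with $\nu\ge0$ an integer. Then $t_j\in W_j$ for all $j$. Only $O(\ell)$ values of $\varepsilon$ occur, so whp Lemma 3(i) holds for all of them.

For a pair $(i,j)$ put $g=\gcd(k_i,k_j)$ and $\alpha=k_j/g$. The pair has type $\alpha$, and its common orders have rate at most $1/\alpha\le gT$. By inclusion-exclusion it suffices to show that $\sum1/\alpha=o(M)$, where the sum is over pairs.

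Put $q=1/(M\varepsilon\ell^2)$. Weight the number of pairs of type $\alpha$ by $1/\alpha$, and sum over $\alpha\le q$ and over all values of $\varepsilon$. By Lemma 3(ii) this sum has mean $O(M/\ell)$. So whp the pairs with $\alpha\le q$ contribute $o(M)$ for all $T$ at once.

Now consider the pairs with $\alpha>q$. If $T\le M^{-3}$, they contribute at most $M^2/q=\ell^2$. Otherwise $\varepsilon\le2T$, and these pairs have $g\le CM\ell^2$. By Lemma 3(i) with $u=gT$, at most $C(M/g+\ell)$ of the $k_j$ are divisible by $g$. The contribution is then at most

$$C\sum_{g\le CM\ell^2}gT\Big(\frac Mg+\ell\Big)^2\le CTM^2\ell^6=o(M).\qquad\square$$

In the range of Theorem 3(ii), the best policy of this family therefore has an avoidable cost that is whp $(\log M)^{I(b)+o(1)}$ times the optimum.

## 4. Conclusions

For independent minimum cycles with bounded densities on a fixed positive interval, consolidation of orders begins at the tolerance $M^{-1}\exp\big(-(\tfrac12+o(1))(\log\log M)^2\big)$. Across the transition, the optimal fraction of shipments follows a normal distribution function, and the covering algorithm attains it. For comparable holding cost rates the same law describes the avoidable cost, with minimum order quantities or with order line set-up costs.

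The results are asymptotic in the slowly growing quantity $\log\log M$, and they are not numerical predictions for small assortments. They concern policies in which each item has a constant cycle. We do not know whether lot sizes that vary over time can move the threshold.
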